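# Robust PCA for Arbitrary Subspaces and Outlier Patterns: Algorithms and Analyses

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bayesian-inspired algorithms for robust PCA have been observed to survive coherent subspaces, and even to outperform convex matrix completion that is told where the outliers are. We show that both effects can be achieved provably in polynomial time. The clean columns are Gaussian with an arbitrary covariance of rank $r$. The outliers have arbitrary locations and scales, and only their amplitudes are random. With no incoherence or identifiability assumption, our algorithm finds a set that contains every non-negligible outlier, together with a decomposition whose rank-plus-sparsity cost is within a polylogarithmic factor of the true one. If the subspace can withstand the erasure of $d$ coordinates and no row is too heavily corrupted, the algorithm recovers the whole clean matrix to any prescribed accuracy. The rank and the number of outliers per column may both be as large as $d$ divided by a polylogarithmic factor. The accuracy and the conditioning of the erasure problem enter only through their logarithms.

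## 1 INTRODUCTION

In robust PCA (RPCA) we observe $Y=Z+E\in\mathbb R^{n\times m}$, where $Z$ has low rank and $E$ is sparse. The ideal estimator solves

$$\min_{Z,E}\ \max(n,m)\cdot\operatorname{rank}[Z]+\|E\|_0\quad\text{s.t. } Y=Z+E. \tag{1}$$

If the support $S$ of $E$ were revealed, we would instead face the matrix completion (MC) problem

$$\min_Z\ \operatorname{rank}[Z]\quad\text{s.t. } z_{ij}=y_{ij}\ \text{ for all }(i,j)\notin S. \tag{2}$$

Oh, Matsushita, Kweon and Wipf [1] set out to make (1) behave like (2). They place Gaussian priors with unknown covariances on $Z$ and $E$, and fit the covariances with a non-separable log-determinant cost. In their experiments this handles coherent data and can beat the convex relaxation of (2). Their analysis concerns the global minimizer under the condition $r+s<n$, where $r$ is the rank and $s$ bounds the number of outliers in a column. It does not show that this minimizer can be found.

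Efficient guarantees for arbitrary outlier locations fall far short of that condition. They require $rs\lesssim n/\mu$, where $\mu$ is the coherence [3], [4], [5]. The obstacle is geometric. Beyond this point, the corrupted entries of every column can carry nearly all the energy of some direction of the subspace.

We get past this obstacle for data drawn from the column-wise prior of [1], [2], with arbitrary hyperparameters. Our contributions are as follows.

- For every subspace and every outlier pattern, a polynomial-time algorithm encloses the outliers in a small set. For $m\ge n$ it matches the true cost in (1) up to a polylogarithmic factor (Theorem 1).
- The clean matrix is recovered when $r+s\le\min(d,m)/\mathrm{polylog}$, where $d$ is the number of erasures that the subspace tolerates (Theorem 2). After an inverse-polynomial perturbation, every subspace of rank $O(n/\log n)$, with a small enough constant, has $d=n/2$. For square matrices the product condition $rs\lesssim n/\mu$ then becomes the sum condition $r+s\le n/\mathrm{polylog}(n)$.
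- There are explicit instances on which this blind algorithm succeeds while convex MC, given the true support, fails (Proposition 5).

Section 2 reviews earlier work, Section 3 presents the algorithm, and Section 4 states its properties. Section 5 gives the comparison with convex MC. Proofs are in the Appendix.

## 2 RECENT WORK

For arbitrary supports, convex programming [3], [4] and alternating projections [5] tolerate $s\lesssim n/(\mu r)$ outliers in each row and column. These theorems also allow adversarial amplitudes and coefficients, which ours do not. Subspace tracking methods do assume random coefficients, but they keep the same limit on outliers per column [6]. Both $r$ and $s$ can be nearly linear in $n$ if the support is uniformly random and $Z$ is incoherent [7], and recent landscape results retain those two assumptions [8]. Row weighting has been proposed as a practical remedy for coherence [9]. We know of no earlier polynomial-time recovery guarantee with $rs\gg n$ in which both the support and an ill-conditioned subspace are adversarial.

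For MC with a uniformly random mask, Kelner et al. [10] complete most rows and columns of any low-rank matrix. Like them, we set aside troublesome rows and repair them at the end. Our stability condition is essentially their subspace regularity, although we need no constant bound on its parameter. When the subspace is known, each column of RPCA is a robust regression problem. Oblivious outliers can then be handled if the design is well spread [11]. For arbitrary designs, Chandrasekaran, Meka and Stavropoulos [12] obtain sparse regression bounds by making the support random.

Several of our ingredients have a history. The covariance update is an inflated EM step [13], of the same form as the updates in [1], [2]. Adding noise in order to keep part of the data unused is a device from selective inference [14]. Bounded-density assumptions are standard in smoothed analysis [15]. The metric built in Proposition 4 is a relative of the Forster transform, which Hardt and Moitra [16] applied to subspace recovery.

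## 3 A NEW PSEUDO-BAYESIAN ALGORITHM

**Basic Model:** The columns $z_1,\dots,z_m$ are independent $\mathcal N(0,\Psi_\star)$ vectors. The unknown covariance has rank at most $r$, where $r\ge1$, and is scaled so that $\Psi_\star\preceq I$.

The set $S$ is fixed and unknown. It may be chosen with full knowledge of $\Psi_\star$. Write $s_j$ for the number of its elements in column $j$. Outside $S$ we have $e_{ij}=0$. On $S$, the $e_{ij}$ are independent of each other and of $Z$, with unknown densities satisfying

$$|x|\,f_{ij}(x)\le\varphi\qquad\text{for all }x, \tag{3}$$

where $\varphi\ge1$ is a fixed constant.

Condition (3) is invariant under scaling. It holds with $\varphi=1$ for every density that is unimodal about zero. In particular it covers $e_{ij}\sim\mathcal N(0,\gamma_{ij})$ with arbitrary variances. The model therefore contains the prior of [1] when its row covariance vanishes and, after transposition, when its column covariance vanishes.

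**Conventions:** For a target accuracy $\varepsilon\in(0,1/2)$, put

$$\ell=\log(10nm/\varepsilon),\qquad L=\lceil100\ell\rceil,\qquad H=\lceil\ell L\rceil .$$

The letters $C$ and $c$ denote large and small positive constants that depend only on $\varphi$ and may change between occurrences. The integer $C_0$ is fixed in Proposition 2. "W.h.p." means with probability $1-O(e^{-5\ell})$. We work in real arithmetic and count Gaussian sampling, eigendecomposition, and the solution of linear and convex quadratic programs as polynomial-time operations.

For $\Psi\succ0$, write $\|x\|_\Psi^2=x^\top\Psi^{-1}x$. For a set $T$ of rows, let $I_T$ be the coordinate projector and define

$$\Sigma_T(\Psi)=\big((\Psi^{-1})_{TT}\big)^{-1}\ \text{ padded with zeros},\qquad \Pi_T=\Sigma_T(\Psi)\,\Psi^{-1}. \tag{4}$$

Thus $\Sigma_T$ is the conditional covariance of $\mathcal N(0,\Psi)$ given the coordinates in $T^c$. The map $\Pi_T$ is the projector onto $\mathbb R^T$ that is orthogonal for $\|\cdot\|_\Psi$, and $I-\Pi_T$ replaces the entries in $T$ by their conditional means. We abbreviate $\Sigma_{T_j},\Pi_{T_j}$ to $\Sigma_j,\Pi_j$.

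**Flagging Outliers:** Suppose that a clean column lies near a known subspace $W$. Fitting and testing on the same entries is dangerous, because the fit can absorb outliers. Algorithm 1 therefore draws new entries each time it halves its threshold.

---

**Algorithm 1** FLAG$(v,W,\sigma)$

Set $q=1/(1000H\ell)$ and $\tau_h=8\sigma2^{H-h}$. Perform $2\lceil10\ell\rceil$ independent runs of steps 1–3.

1. Set $x^0=0$ and mark all rows unused.
2. For $h=1,\dots,H$, put each unused row into $G_h$ with probability $q$, and mark the rows of $G_h$ used. Let
$$G_h'=\{i\in G_h:|v_i-x_i^{h-1}|\le2\tau_{h-1}\},\qquad x^h\in\arg\min_{x\in W}\sum_{i\in G_h'}\big(|v_i-x_i|-\sigma\big)_+ .$$
3. Flag the unused rows with $|v_i-x_i^H|>2\tau_H$.

**Output:** the union of the flagged sets over the half of the runs with the fewest flags.

---

**Update Rules:** We maintain a covariance $\Psi\succeq\Psi_\star$ and halve its floor $\lambda$ in each round. Decisions about outliers are made on deliberately noisy copies of the data. This leaves a constant share of the variance of each $z_j$ independent of those decisions.

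---

**Algorithm 2** LOCATE$(Y,\rho,\varepsilon)$

Split the columns into two halves. From the first half take $L$ disjoint batches of $b=\lfloor m/(2L)\rfloor$ columns. Set $\Psi=I$, $\lambda=1$, $\alpha=1/(8C_0L)$ and $\eta=C\rho\ell^3$. Throughout, $W$ is the span of the eigenvectors of $\Psi$ with eigenvalue above $2\lambda$. For each batch:

1. For each of its columns, draw independent $\xi_j,\xi_j'\sim\mathcal N(0,\Psi)$ and set $T_j=\mathrm{FLAG}(y_j+\xi_j,W,8\sqrt{\lambda\ell})$.
2. Set aside every row that lies in more than $\alpha b$ of these sets. From now on, restrict all vectors, matrices and sets to the remaining rows.
3. Set $\hat z_j=(I-\Pi_j)(y_j-\hat e_j)$, where
$$\hat e_j\in\arg\min_x\ \|(I-\Pi_j)(y_j+\xi_j'-x)\|_\Psi^2+8\sqrt{\ell/\lambda}\,\|x\|_1. \tag{5}$$
4. Update $\Psi\leftarrow\frac12\Psi+2C_0\Delta$ and $\lambda\leftarrow\lambda/2$, where
$$\Delta=\frac1b\sum_j\Big(\hat z_j\hat z_j^\top\,\mathbf 1\{\|\hat z_j\|_\Psi^2\le\eta\}+\Sigma_j-\lambda I_{T_j}\Big). \tag{6}$$

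Then put $\omega=e^{20\ell}$. For each column of the second half, draw $\xi_j\sim\mathcal N(0,\omega\Psi)$. Let $T_j$ consist of $\mathrm{FLAG}(y_j+\xi_j,W,8\sqrt{\omega\lambda\ell})$ and the rows set aside. Let $\hat z_j$ be an element of $W$ closest to $y_j$ on $T_j^c$, extended by zeros.

**Output:** these pairs $(T_j,\hat z_j)$, and those from a second pass with the halves exchanged.

---

**Completion:** The subspace $W$ is larger than the true one, and its surplus directions may be invisible outside the sets $T_j$. A second sequence of updates removes them. The parameter $\kappa$ below is the condition number defined in Section 4.

---

**Algorithm 3** RECOVER$(Y,r,s,\kappa,\varepsilon)$

Set $\Lambda=\log(10nm\kappa/\varepsilon)$, $L'=\lceil C\Lambda^2\rceil$, $\beta=4C_0^2L'$ and $t=64\beta$.

1. Obtain sets $T_j$ from LOCATE$(Y,r+s,64^{-L'})$.
2. From the second half take $L'$ disjoint batches of $\lfloor m/(2L')\rfloor$ columns. Restrict to the set $R$ of rows that lie in $T_j$ for at most a fraction $1/t$ of these columns.
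3. Start from $\Psi=I$. For each batch, set $\hat z_j=(I-\Pi_j)y_j$ and update
$$\Psi\leftarrow\tfrac18\Psi+C_0\operatorname{avg}_j\big(\hat z_j\hat z_j^\top+\Sigma_j\big). \tag{7}$$
4. With the final $\Psi$, let $\hat Z_R$ have columns $(I-\Pi_j)y_j$ for $j=1,\dots,m$.
5. For each row $y^i$ of $Y$ with $i\notin R$, minimize $\|y^i-a^\top\hat Z_R\|_1$ over $\|a\|_2\le\kappa$. Take $a^\top\hat Z_R$ as row $i$ of $\hat Z$.

**Output:** $\hat Z$.

---

## 4 ANALYSIS OF THE ALGORITHM

The first result assumes nothing about the geometry of the subspace or of the support.

**Theorem 1.** *Let $\rho\ge r+|S|/m$ and $m\ge\rho\ell^C$. Algorithm 2 runs in time polynomial in $n,m,\ell$. With probability at least $1-\varepsilon$, its output satisfies $\operatorname{rank}[\hat Z]\le\rho\ell^C$ and, for every $j$,*

$$|T_j|\le(\rho+s_j)\ell^C,\qquad \|(e_j)_{T_j^c}\|_1\le\varepsilon,\qquad \|(\hat z_j-z_j)_{T_j^c}\|_2\le\varepsilon .$$

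Let $\hat E$ equal $Y-\hat Z$ on the sets $T_j$ and zero elsewhere. Then $\hat Z+\hat E$ reproduces each entry of $Y$ to within $2\varepsilon$. For $m\ge n$ and $\rho=r+|S|/m$,

$$\max(n,m)\operatorname{rank}[\hat Z]+\|\hat E\|_0\ \le\ \ell^C\big(\max(n,m)\,r+|S|\big).$$

This consequence needs no lower bound on $m$ beyond $m\ge n$, since $\hat Z=0$ and $\hat E=Y$ achieve it when $m<\rho\ell^C$.

To recover the hidden entries, the subspace must be able to withstand erasures. Call a subspace $U$ **$(d,\kappa)$-stable** if

$$\|z\|_2\le\kappa\|z_{T^c}\|_2\qquad\text{for all }z\in U\text{ and }|T|\le d. \tag{8}$$

**Theorem 2.** *Suppose that $U=\operatorname{range}\Psi_\star$ is $(d,\kappa)$-stable, and that $S$ has at most $s$ elements in each column and at most $cm$ in each row. If*

$$r+s\ \le\ \frac{\min(d,m)}{\log^C(10nm\kappa/\varepsilon)},$$

*then Algorithm 3 runs in time polynomial in $n,m,\log(\kappa/\varepsilon)$ and achieves $\|\hat Z-Z\|_F\le\varepsilon$ with probability at least $1-\varepsilon$.*

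If every outlier exceeds $2\varepsilon$ in magnitude, thresholding $Y-\hat Z$ at $\varepsilon$ then returns $S$ exactly.

Some form of (8) is needed even when $S$ is known. If $U$ contains a nonzero vector with at most $s$ nonzero entries, erasing those entries in one column makes (2) ambiguous.

The condition is also mild, because $\kappa$ appears only inside a logarithm. Take any $U_0\in\mathbb R^{n\times r}$ with $\|U_0\|\le1$, let $G$ have independent $\mathcal N(0,1/n)$ entries, and let $0<\vartheta<1$. If $r\log(2/\vartheta)\le cn$, then with probability at least $1-2e^{-cn}$,

$$\operatorname{span}[U_0+\vartheta G]\ \text{ is }(n/2,\,C/\vartheta)\text{-stable}. \tag{9}$$

For square matrices and inverse-polynomial $\vartheta$ and $\varepsilon$, Theorem 2 thus reaches the condition $r+s<n$ of [1] up to a polylogarithmic factor, however coherent $U_0$ may be.

The proofs rest on four properties, which we describe in turn.

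**Visibility:** An outlier of size $a$ escapes a test of width $\tau$ with probability about $\tau/a$, however poor the prediction is. Its expected undetected magnitude is therefore $O(\tau)$.

**Proposition 1.** *Let $\dim W=K$ and $v=w+\zeta+e$, where $w\in W$ and $\zeta$ are fixed, $\|w\|_\infty\le2^H\sigma$ and $\|\zeta\|_\infty\le\sigma$. Suppose that $e$ has $s$ independent entries satisfying (3) and is zero elsewhere. Then $T=\mathrm{FLAG}(v,W,\sigma)$ satisfies $|T|\le(K+s+1)\ell^C$ w.h.p., and $\mathbb E\|e_{T^c}\|_1\le C\ell s\sigma$.*

**No Premature Collapse:** A direction of the true subspace must not be lost merely because it has been mistaken for outliers. The conditional covariances $\Sigma_j$ prevent this.

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Let $\Psi\succ0$, $\Psi_\star/3\preceq A\preceq\Psi_\star\preceq\Psi$ and $b\ge Cr\ell$. Fix sets $T_j$ and vectors $h_j$ for $j\le b$. Let the $g_j$ be independent $\mathcal N(0,A)$ vectors, and set*

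$$\hat z_j=(I-\Pi_j)g_j+h_j,\qquad Q=\operatorname{avg}_j\big(\hat z_j\hat z_j^\top+\Sigma_j\big).$$

*Then w.h.p.*

$$\Psi_\star\preceq C_0Q+\frac{C_0}{b}\Big(\operatorname{avg}_j\|\hat z_j\|_\Psi^2+r\ell^2\Big)\Psi, \tag{10}$$

$$Q\preceq C_0\Big(\Psi_\star+\operatorname{avg}_j\Sigma_j\Big)+C_0\Big(\frac{r\ell^2}{b}+\max_j\|h_j\|_\Psi^2\Big)\Psi. \tag{11}$$

**Non-Separability:** The flagged sets can be polylogarithmically larger than $\dim W$. If every flagged entry were charged as a new dimension, $\dim W$ would grow geometrically. Measuring the flags jointly with $\Psi$ through a log-determinant gives a much smaller charge.

**Proposition 3.** *If $\Psi\succeq\lambda I$ and every row lies in at most a fraction $\alpha$ of the sets $T_j$, then $\Sigma_j\succeq\lambda I_{T_j}$ and*

$$\operatorname{avg}_j\operatorname{tr}\big[\Psi^{-1}(\Sigma_j-\lambda I_{T_j})\big]\le\alpha\log\det(\Psi/\lambda).$$

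**Contraction:** In the Euclidean metric, imputation can amplify errors by a factor of order $\kappa$. There is nevertheless another metric in which it contracts on average. Its condition number enters only the number of rounds, and only through a logarithm.

**Proposition 4.** *Let $\beta\ge1$ be an integer, $t=64\beta$ and $D\ge1$. Suppose that $U$ is $(tD,\kappa)$-stable, that $|T_j|\le D$, and that every row lies in at most a fraction $1/t$ of the sets $T_j$. Let $P$ be the projector onto $U^\perp$. There is an operator $X$ on $U^\perp$ with*

$$I\preceq X\preceq2(32\beta t\kappa^2)^{\log_2(2n)}I$$

*such that, for all $\Psi\succ0$ and $a>0$,*

$$P\Psi P\preceq aX\quad\Longrightarrow\quad\operatorname{avg}_jP\,\Sigma_j(\Psi)\,P\preceq(a/\beta)X. \tag{12}$$

The operator $X$ depends on the unknown subspace and is used only in the analysis.

## 5 A HARD CASE

Let $m=n=r^3$. Divide the rows into $r$ equal blocks, and let the columns of $U_0$ be their normalized indicator vectors. Put

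$$Z=\tfrac14\big(U_0+n^{-1}G\big)B,$$

with $G$ as in (9) and $B\in\mathbb R^{r\times n}$ standard Gaussian. In column $j$, corrupt the whole of block $j\bmod r$ with any amplitudes satisfying (3). The subspace is incoherent and the outlier fraction $1/r$ tends to zero. However, each column loses almost all of one direction.

**Proposition 5.** *With probability tending to one, Algorithm 3 recovers this $Z$ to Frobenius error $n^{-10}$ without knowing $S$, while $Z$ does not minimize the nuclear norm among matrices that agree with it outside $S$.*

## 6 CONCLUSION

With Gaussian coefficients and random outlier amplitudes, RPCA needs neither incoherence nor a random support. It suffices that the subspace withstand polylogarithmically more than $r+s$ erasures, even very unstably, and that no row be too heavily corrupted.

The results have limits. We have not optimized the logarithmic exponents, and the guarantees concern Algorithms 2 and 3 rather than the iteration of [1]. The rank term in Theorem 2 need not be optimal when $d\ll r$. The Kronecker-sum prior with both covariance components nonzero is not covered.

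## APPENDIX

### Standard Facts

**(F1)** Let $z\sim\mathcal N(0,\Psi_\star)$ and $\xi\sim\mathcal N(0,\omega\Psi)$ be independent, with $\Psi_\star\preceq\Psi$ and $\omega\ge1/2$. Then $z=\mu+g$, where $\mu=\mathbb E[z\mid z+\xi]$ and $g\sim\mathcal N(0,A)$ is independent of $z+\xi$. Moreover,

$$\Psi_\star/3\preceq A\preceq\Psi_\star,\qquad\operatorname{Cov}\mu\preceq\Psi_\star/\omega .$$

Indeed, after whitening by $\Psi$, an eigenvalue $p\le1$ of $\Psi_\star$ becomes the eigenvalue $p\omega/(p+\omega)$ of $A$. Two independent observations with $\omega=1$ are equivalent to one with $\omega=1/2$.

**(F2)** If $g\sim\mathcal N(0,A)$, then $\|g\|_2^2\le C\ell\operatorname{tr}A$ w.h.p. If $\operatorname{rank}A\le r$, the average of $gg^\top$ over at least $C(r+\ell)$ independent copies lies between $A/2$ and $2A$ w.h.p. [17].

**(F3)** If $g_j\sim\mathcal N(0,A_j)$ are at most $m$ independent vectors with $\operatorname{tr}A_j\le r$, then w.h.p.

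$$\sum_jg_jg_j^\top\preceq C\Big(\sum_jA_j+r\ell^2I\Big).$$

This follows from the matrix Chernoff bound [18], after truncating at $\|g_j\|_2^2\le Cr\ell$ and whitening by the matrix in parentheses.

**(F4)** If $r\le cm$, then with probability at least $1-e^{-cm}$ every vector $v$ in a uniformly random $r$-dimensional subspace of $\mathbb R^m$ satisfies $\|v\|_1\ge c\sqrt m\|v\|_2$ [19].

### Proof of Proposition 1

Consider one run. Let $R_h$ be the set of rows still unused after step $h$. For $i\in R_h$ define

$$a_i^h=\frac{|e_i|}{\tau_h}\mathbf 1\{|v_i-x_i^h|\le2\tau_h\},\qquad B_h=\{i\in R_h:|x_i^h-w_i|>\tau_h\}.$$

Note that $B_0=\emptyset$.

*Undetected mass.* Condition on $G_1,\dots,G_h$ and on the used entries. Then $x^h$ is fixed and the $a_i^h$ are independent. The indicator confines $e_i$ to an interval of length $4\tau_h$, so (3) gives

$$\mathbb E\,a_i^h\le4\varphi. \tag{13}$$

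Put $\Theta=4\varphi(s+1)$. Call step $h$ *tame* if $\sum_{i\in R_h}\min(a_i^h/\Theta,1)\le20\ell$. The summands lie in $[0,1]$ and have total mean at most one, so a step fails to be tame with probability at most $e^{2-20\ell}$. By Markov's inequality, w.h.p. $e$ is such that all steps are tame with conditional probability at least $0.95$. Fix such an $e$. The remaining randomness is that of the sampling.

If step $h-1$ is tame, at most $20\ell$ rows have $a_i^{h-1}>\Theta$. The set $G_h$ avoids them except with probability $20\ell q=0.02/H$. When it does,

$$\sum_{i\in G_h'}|e_i|\le20\ell\Theta\,\tau_{h-1}. \tag{14}$$

*From the sample to all rows.* As $x$ ranges over $W$, the set $\{i\in R_{h-1}:|x_i-w_i|>\tau_h\}$ is determined by which of $2n$ affine functions on $W$ are positive. By Sauer's lemma it takes at most $(2n+1)^K$ values.

Let $\delta=1/(2H)$ and $u=C(K+1)\ell$. Chernoff bounds show that, except with probability $0.01/H$, all these sets $B$ satisfy

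$$|B\cap G_h|\ge(1-\delta)q|B|-u/\delta,\qquad\text{and also}\qquad |B_{h-1}\cap G_h|\le(1+\delta)q|B_{h-1}|+u/\delta. \tag{15}$$

Thus (14) and (15) hold at every step with probability at least $0.9$. Assume that they do, and let $B\supseteq B_h$ be the set corresponding to $x=x^h$.

The loss of $w$ on $G_h'$ is bounded by (14), and the loss of $x^h$ is no larger. At each $i\in B\cap G_h'$, the two losses add up to at least $\tau_h-2\sigma\ge\tau_{h-1}/4$. Hence $|B\cap G_h'|\le160\ell\Theta$. Every row of $G_h\setminus G_h'$ is an outlier or belongs to $B_{h-1}$. Combining these facts with (15),

$$(1-\delta)|B_h|\le(1+\delta)|B_{h-1}|+\frac{s+160\ell\Theta+2u/\delta}{q}.$$

Since $\big(\frac{1+\delta}{1-\delta}\big)^H\le3$, the run flags at most $s+|B_H|\le(K+s+1)\ell^C$ rows.

*Combining the runs.* By Hoeffding's inequality, w.h.p. at least half the runs obey this bound. This proves the claim about $|T|$.

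It remains to bound the undetected mass. A run uses a given row with probability at most $Hq\le0.001$. Let $\mathcal A$ be the event that every row is used in fewer than half the runs. It holds w.h.p. and depends only on the sets $G_h$, which can be drawn before $v$ is read. We take Algorithm 1 to redraw these sets until $\mathcal A$ holds. This changes probabilities and expectations of nonnegative quantities by a factor of at most two.

On $\mathcal A$, each $i\notin T$ is unused and unflagged in some retained run. Hence $\|e_{T^c}\|_1$ is at most the sum over all runs of $\tau_H\sum_{i\in R_H}a_i^H$. By (13), this has expectation at most $C\ell s\sigma$. ∎

### Proof of Proposition 2

Change coordinates so that $\Psi=I$. Then $\Sigma_j=\Pi_j$ is an orthogonal projector. The vector $\Pi_jg_j$ has covariance at most $\Pi_j$, with trace at most $r$. By (F3), w.h.p.

$$\sum_j\Pi_jg_jg_j^\top\Pi_j\preceq C\sum_j\Pi_j+Cr\ell^2I. \tag{16}$$

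For three matrices of the same shape we have $(\sum_kM_k)(\sum_kM_k)^\top\preceq3\sum_kM_kM_k^\top$. Applying this to $\hat z_j=g_j-\Pi_jg_j+h_j$, and using (F2) and (16), gives (11).

For (10), let $M_g$ and $M_h$ have columns $g_j$ and $h_j$. Let $J$ be the projector in $\mathbb R^b$ that removes the top $\lfloor b/2\rfloor$ right singular vectors of $M_h$. Then w.h.p.

$$\|M_hJ\|^2\le2\operatorname{avg}_j\|h_j\|_2^2\le4\operatorname{avg}_j\|\hat z_j\|_2^2+Cr .$$

The projector $J$ is deterministic and has rank at least $b/2$. Rotation invariance and (F2) therefore give $M_gJM_g^\top\succeq(b/4)A\succeq(b/12)\Psi_\star$. On the other hand, $g_j=\hat z_j+\Pi_jg_j-h_j$ gives

$$M_gJM_g^\top\preceq3\sum_j\hat z_j\hat z_j^\top+3\sum_j\Pi_jg_jg_j^\top\Pi_j+3\|M_hJ\|^2I .$$

Together with (16), this proves (10). ∎

### Proof of Proposition 3

Since $\Psi^{-1}\preceq I/\lambda$, the eigenvalues $p_k$ of $\Sigma_T$ on $\mathbb R^T$ are at least $\lambda$. Also

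$$\operatorname{tr}\big[\Psi^{-1}(\Sigma_T-\lambda I_T)\big]=\sum_k\Big(1-\frac{\lambda}{p_k}\Big)\le\sum_k\log\frac{p_k}{\lambda}.$$

Under $\mathcal N(0,\Psi)$, let $v_i\ge\lambda$ be the variance of coordinate $i$ given all earlier coordinates, so that $\det\Psi=\prod_iv_i$. The product $\prod_kp_k$ equals the product over $i\in T$ of the variances given the earlier coordinates and those in $T^c$. Extra conditioning reduces variance, so $\prod_kp_k\le\prod_{i\in T}v_i$.

The trace is therefore at most $\sum_{i\in T}\log(v_i/\lambda)$. All these terms are nonnegative, and averaging over the $T_j$ completes the proof. ∎

### Proof of Theorem 1

It suffices to analyze one pass. Restricting to a subset of rows preserves both $\Psi\succeq\lambda I$ and $\Psi\succeq\Psi_\star$.

*The dimension stays small.* We have $\Delta\succeq0$ by Proposition 3, so $\Psi\succeq\lambda I$ throughout. Let $\mathcal D=\log\det(\Psi/\lambda)$, which starts at zero. Setting rows aside cannot increase $\mathcal D$. By Proposition 3, each update increases it by

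$$\log\det(I+4C_0\Psi^{-1}\Delta)\le4C_0(\eta+\alpha\mathcal D)=4C_0\eta+\frac{\mathcal D}{2L}.$$

Hence $\mathcal D\le8C_0\eta L$ always, and

$$\dim W\le\mathcal D/\log2\le C\rho\ell^4. \tag{17}$$

Also $\Delta\preceq(\eta+1)\Psi$, so $\|\Psi\|/\lambda\le(1+4C_0(\eta+1))^L\le m^L\le4^H$.

*Flagging applies.* Suppose that $\Psi_\star\preceq\Psi$ and that column $j$ has not been used. Let $\xi_j\sim\mathcal N(0,\omega\Psi)$ with any $\omega\ge1$. The components of $z_j+\xi_j$ in $W$ and $W^\perp$ have coordinate variances at most $2\omega\|\Psi\|$ and $4\omega\lambda$ respectively, and they are independent of $e_j$. Thus w.h.p. they satisfy the hypotheses of Proposition 1 with $\sigma=8\sqrt{\omega\lambda\ell}$.

*The inequality $\Psi_\star\preceq\Psi$ persists.* It holds initially. Condition on the earlier batches and assume it for the current one. Call column $j$ *good* if, after step 1,

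$$\|(e_j)_{T_j^c}\|_1\le C\ell L\rho\sqrt{\lambda\ell}. \tag{18}$$

The batch contains at most $\rho m\le4L\rho b$ outliers. By Proposition 1 and Markov's inequality, the constant in (18) can be chosen so that the expected number of bad columns is at most $b/4$. The columns are processed independently in step 1, so w.h.p. at least $b/2$ are good. Step 2 preserves (18).

Let $M=\Psi^{-1}(I-\Pi_j)$ and $|x|^2=x^\top Mx$. The matrix $M$ is positive semidefinite, annihilates $\mathbb R^{T_j}$, and is independent of $\xi_j'$. The covariance of $M\xi_j'$ is $M\preceq I/\lambda$, so w.h.p. $\|M\xi_j'\|_\infty\le\gamma:=4\sqrt{\ell/\lambda}$.

Write $e'=I_{T_j^c}e_j$ and $u=e'-\hat e_j$. Comparing $\hat e_j$ with $e'$ in (5) gives

$$|z_j+u|^2\le|z_j|^2-2u^\top M\xi_j'+2\gamma\|e'\|_1-2\gamma\|\hat e_j\|_1\le|z_j|^2+4\gamma\|e'\|_1 .$$

The left side is $\|\hat z_j\|_\Psi^2$, and $|z_j|^2\le Cr\ell$ w.h.p. By (18) and the choice of $\eta$, no good column is truncated in (6).

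Now condition on $e_j$, $z_j+\xi_j$, $z_j+\xi_j'$ and the internal randomness of FLAG, for the whole batch. This fixes the remaining rows, the sets $T_j$, the vectors $\hat e_j$, and the set of good columns. By (F1),

$$\hat z_j=(I-\Pi_j)g_j+h_j,\qquad h_j=(I-\Pi_j)(\mu_j+e_j-\hat e_j),$$

where $h_j$ is fixed and the $g_j$ are as in Proposition 2. Apply (10) to the good columns, and use $b\ge C\rho\ell^3$. We obtain

$$\Psi_\star\preceq2C_0\big(\Delta+\lambda\operatorname{avg}_jI_{T_j}\big)+\tfrac14\Psi\preceq2C_0\Delta+\tfrac12\Psi,$$

because $2C_0\alpha\lambda I\preceq\Psi/4$. The right side is the updated covariance.

*The output.* By Proposition 1 and (17), the average size of $T_j$ within a batch is at most $\rho\ell^C$. A batch sets aside at most $1/\alpha$ times that many rows. So at most $\rho\ell^C$ rows are set aside in total, and the final sets have the stated sizes. The rank bound is (17), applied to both passes.

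At the end $\omega\lambda=e^{20\ell}2^{-L}\le e^{-48\ell}$. Proposition 1 and Markov's inequality give $\|(e_j)_{T_j^c}\|_1\le\varepsilon/4$ w.h.p. Since $\Psi_\star\preceq\Psi$, we also have $\operatorname{dist}(z_j,W)\le C\sqrt{n\lambda\ell}\le\varepsilon/4$ w.h.p. The least-squares residual on $T_j^c$ is then at most $\varepsilon/2$, which gives $\|(\hat z_j-z_j)_{T_j^c}\|_2\le\varepsilon$.

There are $O(m)$ exceptional events, and their total probability is less than $\varepsilon$. ∎

We record one more consequence of (F1). Condition on the training in the first pass. On the rows that were not set aside, the columns of the second half decompose as

$$z_j=\mu_j+g_j,\qquad\|\mu_j\|_2\le\varepsilon\ \text{ w.h.p.} \tag{19}$$

Here the $g_j$ are independent $\mathcal N(0,A)$ vectors with $\Psi_\star/3\preceq A\preceq\Psi_\star$. They are independent of all the $T_j,\mu_j,e_j$ of that half.

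### Proof of Proposition 4

Let $x$ have at most $tD$ nonzero entries, and let $z$ be its projection onto $U$. Outside the support of $x$ we have $z=-Px$, so (8) gives $\|z\|_2\le\kappa\|Px\|_2$. Therefore

$$\|x\|_2\le2\kappa\|Px\|_2. \tag{20}$$

For $X\succ0$ on $U^\perp$, put $M_X=PX^{-1}P$. Let $K_j(X)$ be $((M_X)_{T_jT_j})^{-1}$ padded with zeros; the inverse exists by (20). The map $K_j$ is continuous, monotone and homogeneous of degree one.

The identity $x^\top\Psi^{-1}x=\sup_f(2f^\top x-f^\top\Psi f)$, restricted to $f\in U^\perp$, shows that

$$P\Psi P\preceq aX\quad\Longrightarrow\quad\Psi^{-1}\succeq M_X/a\quad\Longrightarrow\quad\Sigma_j(\Psi)\preceq aK_j(X). \tag{21}$$

It therefore suffices to find a suitably bounded fixed point of

$$\Phi(X)=I+\beta\operatorname{avg}_jPK_j(X)P .$$

The iterates of $\Phi$ starting from $I$ increase, so each satisfies $X\preceq\Phi(X)$. We show that every such $X$ obeys the claimed upper bound. The iterates then converge to the required fixed point.

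*Large eigenvalues force cheap sparse vectors.* Let $\nu(h)$ count the eigenvalues of $X$ that are at least $h$. Fix $h\ge2$, and let $J$ be the corresponding spectral projector. The matrix

$$O_j=X^{-1/2}PK_j(X)PX^{-1/2}$$

is the orthogonal projector onto $X^{-1/2}P\,\mathbb R^{T_j}$. From $I\preceq X^{-1}+\beta\operatorname{avg}_jO_j$ we get $\operatorname{avg}_j\operatorname{tr}(JO_j)\ge\nu(h)/(2\beta)$.

The matrix $O_jJO_j$ has rank at most $\nu(h)$ and norm at most one. Let $k_j$ count its eigenvalues that are at least $1/(4\beta)$. Then $\operatorname{tr}(JO_j)\le k_j+\nu(h)/(4\beta)$, so

$$\bar k:=\operatorname{avg}_jk_j\ge\frac{\nu(h)}{4\beta}.$$

Pulling back the corresponding eigenvectors gives a $k_j$-dimensional subspace $V_j\subseteq\mathbb R^{T_j}$ on which

$$x^\top M_Xx\le4\beta\|JX^{-1/2}Px\|_2^2\le\frac{4\beta}{h}\|x\|_2^2. \tag{22}$$

*These subspaces overlap little.* Let $P_j$ be the Euclidean projector onto $V_j$. Since $P_j\preceq I_{T_j}$, we have $\operatorname{avg}_jP_j\preceq I/t$. Draw $j_1,\dots,j_t$ independently and uniformly, and put $F=\sum_aP_{j_a}$. Then

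$$\mathbb E\operatorname{tr}F=t\bar k,\qquad\mathbb E\operatorname{tr}F^2\le t\bar k+t(t-1)\bar k/t\le2t\bar k .$$

Let $N$ count the eigenvalues of $F$ above $1/2$. As $\operatorname{rank}F\le\operatorname{tr}F$, these eigenvalues carry at least half the trace. Thus $\frac12\operatorname{tr}F\le\sqrt{N\operatorname{tr}F^2}$, and Cauchy–Schwarz gives $\mathbb EN\ge t\bar k/8\ge2\nu(h)$.

Fix a draw with $N\ge2\nu(h)$. Any $x$ in the corresponding eigenspace has at most $tD$ nonzero entries. It can be written as $x=Fx'$ with $x'^\top Fx'\le2\|x\|_2^2$. By (22) and (20),

$$x^\top M_Xx\le t\sum_a(P_{j_a}x')^\top M_X(P_{j_a}x')\le\frac{8\beta t}{h}\|x\|_2^2\le\frac{\theta}{h}\|Px\|_2^2,\qquad\theta=32\beta t\kappa^2 .$$

By (20), $P$ is injective on this eigenspace. The min-max principle now yields

$$\nu(h/\theta)\ge2\nu(h)\qquad\text{for all }h\ge2 .$$

If $\|X\|\ge2\theta^p$ for an integer $p\ge0$, it follows that $n\ge\nu(2)\ge2^p$. Hence $\|X\|\le2\theta^{\log_2(2n)}$. ∎

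### Proof of Theorem 2

Let $\varepsilon'=64^{-L'}$. In this proof $\ell=\log(10nm/\varepsilon')=O(\Lambda^2)$. By Theorem 1, every $|T_j|$ is at most $D=(r+s)\Lambda^C$, and $e_j'=I_{T_j^c}e_j$ has norm at most $\varepsilon'$.

Step 2 removes at most $tD$ rows, and the hypothesis ensures that $d\ge2tD$. The restriction of $U$ to $R$ is therefore $(tD,\kappa)$-stable. Work on these rows, and let $P$ and $X$ be given by Proposition 4 for the columns of all $L'$ batches together.

*The surplus variance decays.* We claim that after $p$ batches,

$$\Psi\succeq8^{-p}I,\qquad\Psi\succeq\Psi_\star,\qquad P\Psi P\preceq2^{-p}X. \tag{23}$$

This holds for $p=0$, and the first inequality is immediate from (7).

By (19), Proposition 2 applies to the next batch with $h_j=(I-\Pi_j)(\mu_j+e_j')$. Here $\|h_j\|_\Psi^2\le4\cdot8^{L'}\varepsilon'^2$, which is negligible, and $\|\hat z_j\|_\Psi^2\le Cr\ell$ w.h.p. The batch size exceeds $Cr\ell^2$. So (10) shows that the updated matrix $\Psi^+$ dominates $\Psi_\star$, while (11) gives

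$$\Psi^+\preceq\tfrac14\Psi+C_0^2\Big(\Psi_\star+\operatorname{avg}_{j\in\text{batch}}\Sigma_j\Big).$$

An average of positive semidefinite matrices over one batch is at most $L'$ times their average over all batches. Using $P\Psi_\star=0$ and (12),

$$P\Psi^+P\preceq\Big(\frac14+\frac{C_0^2L'}{\beta}\Big)2^{-p}X=2^{-p-1}X .$$

This proves (23).

*The rows in $R$.* By (20), (21) and (23), the final covariance satisfies $\|\Sigma_j\|\le4\kappa^22^{-L'}\|X\|$ for every column $j$, in either half. Moreover $\|\Pi_jx\|_2^2\le\|\Sigma_j\|\,\|x\|_\Psi^2$ for all $x$.

Since $\Psi\succeq\Psi_\star$, we have $\|z_j\|_\Psi^2\le z_j^\top\Psi_\star^\dagger z_j$, where the right side is evaluated before any restriction of rows. That quantity does not depend on the algorithm, and it is at most $Cr\ell$ w.h.p. From $\hat z_j-z_j=e_j'-\Pi_j(z_j+e_j')$ we conclude that

$$\|\hat z_j-z_j\|_2\le\varepsilon'+C\kappa\sqrt{r\ell\,2^{-L'}\|X\|}.$$

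Proposition 4 gives $\log\|X\|\le C\Lambda(\Lambda+\log L')$, with a constant that does not depend on the choice of $L'$. Taking $L'$ to be a large enough multiple of $\Lambda^2$ therefore ensures that

$$\delta:=\kappa\sqrt m\,\|\hat Z_R-Z_R\|_F\le\frac{\varepsilon}{6n}.$$

*The remaining rows.* The row space of $Z$ is uniformly distributed. By (F4) and Cauchy–Schwarz, w.h.p. every $v$ in it satisfies $\|v_J\|_1\le\|v\|_1/4$ whenever $|J|\le cm$. This fixes the constant $c$ in the theorem.

Let $i\notin R$. By stability, row $i$ of $Z$ equals $a_\star^\top Z_R$ for some $\|a_\star\|_2\le\kappa$. Let $a$ be the minimizer in step 5, let $v=(a-a_\star)^\top Z_R$, and let $e^i$ be row $i$ of $E$, with support $J$. Then

$$\|e^i\|_1+\tfrac12\|v\|_1\le\|e^i\|_1+\|v\|_1-2\|v_J\|_1\le\|e^i-v\|_1\le\|e^i\|_1+2\delta,$$

where the last inequality uses the optimality of $a$. Thus $\|v\|_1\le4\delta$, and row $i$ of $\hat Z$ has error at most $5\delta$.

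Summing over the rows gives $\|\hat Z-Z\|_F\le\varepsilon$. The total failure probability is $O(\varepsilon')\le\varepsilon$. ∎

### Proof of (9) and Proposition 5

Fix a unit vector $a\in\mathbb R^r$ and a set $\Omega$ of $\lceil n/2\rceil$ rows. The vector $((U_0+\vartheta G)a)_\Omega$ is Gaussian with covariance $\vartheta^2I/n$. Its norm is therefore at most $2\delta\vartheta$ with probability at most $(C\delta)^{n/2}$.

With probability at least $1-e^{-cn}$ we have $\|G\|\le3$, and hence $\|U_0+\vartheta G\|\le4$. Take a union bound over at most $2^n$ sets $\Omega$ and a $(\delta\vartheta/4)$-net of the sphere with at most $(12/(\delta\vartheta))^r$ points. For a small constant $\delta$, every $(U_0+\vartheta G)_\Omega$ then has least singular value at least $\delta\vartheta$. This proves (9).

In the hard case, condition on $G$. Theorem 2 applies with $d=n/2$, $\kappa=Cn$ and $s=n^{2/3}$, which proves the first assertion of Proposition 5.

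For the second, form $B'$ by zeroing entry $(j\bmod r,\,j)$ of $B$ for each $j$. The matrix $Z'=\frac14(U_0B'+n^{-1}GB)$ agrees with $Z$ outside $S$. With probability tending to one, $\|B-B'\|_F^2\ge\|B\|_F^2/(2r)$ and all singular values of $B$ are $\sqrt n\,(1+O(\sqrt{r/n}))$. Since $r/n=r^{-2}$,

$$\|B'\|_*\le\sqrt r\,\|B\|_F\Big(1-\frac1{4r}\Big),\qquad\|B\|_*\ge\sqrt r\,\|B\|_F\big(1-O(r^{-2})\big).$$

The common term $n^{-1}GB$ has nuclear norm at most $3\|B\|_*/r^3$. Hence $\|Z'\|_*<\|Z\|_*$ for large $r$. ∎

## REFERENCES

[1] T.-H. Oh, Y. Matsushita, I. S. Kweon and D. Wipf. Pseudo-Bayesian robust PCA: Algorithms and analyses. arXiv:1512.02188.

[2] D. Wipf. Non-convex rank minimization via an empirical Bayesian approach. *UAI*, 2012.

[3] V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 2011.

[4] D. Hsu, S. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inf. Theory*, 2011.

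[5] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain. Non-convex robust PCA. *NIPS*, 2014.

[6] P. Narayanamurthy and N. Vaswani. Nearly optimal robust subspace tracking. *ICML*, 2018.

[7] E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[8] P. Gong, L. Lai and J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333.

[9] S. Wang, T. Zhang and Z. Zhang. Adjusting leverage scores by row weighting: A practical approach to coherent matrix completion. arXiv:1412.7938.

[10] J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. arXiv:2308.03661.

[11] T. d'Orsi, G. Novikov and D. Steurer. Consistent regression when oblivious outliers overwhelm. *ICML*, 2021.

[12] G. Chandrasekaran, R. Meka and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211.

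[13] A. Dempster, N. Laird and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B*, 1977.

[14] X. Tian and J. Taylor. Selective inference with a randomized response. *Ann. Statist.*, 2018.

[15] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

[16] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[19] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*, Chapter 6. Cambridge University Press, 1989.
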